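# A change-of-prior approach to the Schrödinger bridge problem with incomplete information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mascherpa, Molnö, Kallesøe and Karlsson recently described the optimal solutions of a discrete Schrödinger bridge problem in which only some states are observed and the total mass is unknown. Any two solutions differ by an unobservable perturbation of the initial state, propagated by a rescaled prior. We give a short, self-contained proof of this theorem and of the duality theorem on which it rests. The proof uses a telescoping identity for the cost and a comparison of two linear trajectories. It also yields the converse of the theorem, and hence a necessary and sufficient condition for uniqueness.

## I. Introduction

A Schrödinger bridge is the evolution of a population that agrees with given observations and is closest, in relative entropy, to a prior model [4]. For Markov chains with prescribed endpoint distributions, it is obtained by a diagonal rescaling of the prior transition matrices [3], [8].

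When sensors cover only some of the states, the data need not determine the total mass. The cost is then linear along rays, and there may be many minimizers.

Observations of this kind were considered in [5] with a known initial distribution, in order to track pollution in water networks. Mascherpa, Molnö, Kallesøe and Karlsson [6] allowed the initial distribution to be unknown. Their main structural result [6, Theorem 2] describes the optimal solutions through the unobservable subspace of the prior dynamics. Their proof, the only one we know of, has three stages. First, all equality constraints are dualized, and the Lagrangian is minimized row by row using a three-case lemma from [7]. Next, the prior and rescaled systems are each compared with a third, projected system by expanding matrix products. Finally, the difference of two solutions is analyzed row by row, separating active and inactive dual constraints.

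We instead compute how the whole cost changes when the prior is rescaled. This device is classical. Pavon and Ticozzi [8, Section IV-A], adapting an approach of Nagasawa, used it for fixed endpoints, and it is closely related to Csiszár's Pythagorean identity [2]. With a free initial distribution, the computation leaves a boundary term at time zero, whose sign is exactly the dual constraint of [6]. The scalings and their backward recursion are those of [6], and the recursion is also familiar from linearly solvable control [11]. Our observability argument is an instance of the standard invariance of observability under coordinate changes and output injection [12].

Our contributions are the following.

1. We prove the structure theorem of [6] under its original hypothesis, together with the duality and observability results behind it. The proof needs no multipliers for mass conservation, no row subproblems and no auxiliary system.
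2. We prove the converse, which is not stated in [6]: every perturbation allowed by the theorem gives an optimal solution.
3. From the same identity we recover the existence of minimizers, the dual of the proximal step, and the convergence of the exact proximal iteration.

Section II fixes notation. Section III contains the entire proof of the main result, Theorem 2. Section IV treats the proximal method, and Section V concludes. Theorems and propositions are numbered as their counterparts in [6].

## II. Background

### A. Notation

The operations $\odot$, $\oslash$, $\exp$ and $\log$, and all inequalities between arrays, are entrywise. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the standard basis vectors. A nonnegative matrix $B$ is *stochastic* if $B\mathbf 1=\mathbf 1$. For nonnegative arrays $p,q$, let

$$
\mathcal D(p\,|\,q)=\sum_i\Big(p_i\log\frac{p_i}{q_i}-p_i+q_i\Big),
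$$

where $0\log(0/q_i)=0$, and the value is $+\infty$ unless $\operatorname{supp}p\subseteq\operatorname{supp}q$. This function is jointly convex and nonnegative, and it vanishes only when $p=q$.

From convex analysis we use one fact: a finite convex function on a convex subset of a Euclidean space has a subgradient at every interior point [9, Theorem 23.4].

### B. Flows and their entropy

Fix $T\ge1$ and stochastic $n\times n$ matrices $A_0,\dots,A_{T-1}$, called the prior. A *flow* is a sequence $M=(M_0,\dots,M_{T-1})$ of nonnegative matrices with $\operatorname{supp}M_t\subseteq\operatorname{supp}A_t$ and

$$
M_t\mathbf 1=\mu_t,\qquad M_t^\top\mathbf 1=\mu_{t+1},\qquad t=0,\dots,T-1, \tag{1}
$$

for some vectors $\mu_0,\dots,\mu_T$, its *marginals*. Flows form a closed convex cone $\mathcal K$. The total mass $\mathbf 1^\top\mu_t$ of a flow does not depend on $t$.

For nonnegative matrices $B_t$ with the same supports as $A_t$, define

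$$
\begin{aligned}
F_B(M)&=\sum_{t,i,j}(M_t)_{ij}\log\frac{(M_t)_{ij}}{(\mu_t)_i(B_t)_{ij}}\\
&=\sum_{t=0}^{T-1}\Big[\mathcal D\big(M_t\,|\operatorname{diag}(\mu_t)B_t\big)+\mu_t^\top(\mathbf 1-B_t\mathbf 1)\Big].
\end{aligned}
$$

We say that $M$ *follows* $B$ if $M_t=\operatorname{diag}(\mu_t)B_t$ for all $t$. If $B_t\mathbf 1\le\mathbf 1$ for all $t$, we have Gibbs' inequality:

$$
F_B(M)\ge0,\quad\text{with equality if and only if $M$ follows $B$.} \tag{2}
$$

Indeed, the second expression for $F_B$ gives the inequality and "only if", and the first gives "if". When the $B_t$ are stochastic, every $x\ge0$ is the initial marginal of exactly one flow that follows $B$.

## III. Problem Formulation and Properties

Suppose that $k$ of the $n$ states are observed, and let $C\in\{0,1\}^{k\times n}$ select their coordinates. The observations generated by a flow are $LM=(C\mu_0,\dots,C\mu_T)$. Given data $\rho=(\rho_0,\dots,\rho_T)$, the problem of [6] is

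$$
\min_{M\in\mathcal K}\ F_A(M)=\sum_{t=0}^{T-1}\mathcal D\big(M_t\,|\operatorname{diag}(M_t\mathbf 1)A_t\big)
\quad\text{subject to}\quad LM=\rho. \tag{3}
$$

The support condition in $\mathcal K$ excludes only points of infinite cost. On $\mathcal K$, the cost is finite, continuous, convex and nonnegative. We denote the infimum in (3) by $p^*$ and use the same regularity hypothesis as [6].

**Assumption 1 (Regularity).** Some feasible flow satisfies $\operatorname{supp}M_t=\operatorname{supp}A_t$ for all $t$.

**Proposition 1.** *If (3) is feasible, its infimum is attained.*

The proof is in the Appendix. This proposition is not used in the proofs of Theorems 1 and 2.

### A. Duality

For $\lambda=(\lambda_0,\dots,\lambda_T)$ with $\lambda_t\in\mathbb R^k$, write $\langle\lambda,\rho\rangle=\sum_t\lambda_t^\top\rho_t$ and $u_t=\exp(C^\top\lambda_t)$. Note that $u_t$ equals one at every unobserved state. Given positive vectors $w_0,\dots,w_T$ with $w_T=u_T$, define the rescaled prior

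$$
\mathcal A_t=\operatorname{diag}(u_t\oslash w_t)\,A_t\operatorname{diag}(w_{t+1}). \tag{4}
$$

**Lemma 1 (Change of prior).** *Every flow satisfies*

$$
F_A(M)=\langle\lambda,LM\rangle-\mu_0^\top\log w_0+F_{\mathcal A}(M). \tag{5}
$$

*Proof.* On the support of $A_t$,

$$
\log\frac{(\mathcal A_t)_{ij}}{(A_t)_{ij}}=(C^\top\lambda_t)_i-\log(w_t)_i+\log(w_{t+1})_j .
$$

Multiply by $(M_t)_{ij}$ and sum. By (1),

$$
F_A(M)-F_{\mathcal A}(M)=\sum_{t=0}^{T-1}\big(\lambda_t^\top C\mu_t-\mu_t^\top\log w_t+\mu_{t+1}^\top\log w_{t+1}\big).
$$

The logarithmic terms telescope, and $\mu_T^\top\log w_T=\lambda_T^\top C\mu_T$. ∎

We will use two choices of $w$. Define positive vectors by $h_T=u_T$ and $h_t=u_t\odot(A_th_{t+1})$, so that

$$
h_0=\operatorname{diag}(u_0)A_0\operatorname{diag}(u_1)A_1\cdots A_{T-1}u_T .
$$

- For $w=h$, the matrices (4) are stochastic. We denote them by $P_t$.
- We call $w$ *admissible* if $w_0=\mathbf 1$ and $\mathcal A_t\mathbf 1\le\mathbf 1$ for all $t$. If $h_0\le\mathbf 1$, then $w=(\mathbf 1,h_1,\dots,h_T)$ is admissible, since it gives $\mathcal A_0\mathbf 1=h_0$ and $\mathcal A_t=P_t$ for $t\geq 1$. This is the choice made in [6].

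Assumption 1 enters only through the usual multiplier rule, whose proof we recall.

**Lemma 2.** *Under Assumption 1, let $G:\mathcal K\to[0,\infty)$ be convex, with infimum $p$ over the feasible flows. Then there is a $\lambda$ such that*

$$
G(M)\ge p+\langle\lambda,LM-\rho\rangle\qquad\text{for all }M\in\mathcal K. \tag{6}
$$

*Proof.* Let $V$ be the linear space obtained by dropping nonnegativity from the definition of a flow. The flow in Assumption 1 is interior to $\mathcal K$ in $V$. A linear map is open onto its range, so $\rho$ is interior to $L\mathcal K$ in $LV$. The function $\sigma\mapsto\inf\{G(M):M\in\mathcal K,\ LM=\sigma\}$ is finite and convex on $L\mathcal K$, and any subgradient at $\rho$ satisfies (6). ∎

**Theorem 1 (Duality).** *Under Assumption 1,*

$$
p^*=\max_\lambda\ \big\{\langle\lambda,\rho\rangle:\ \operatorname{diag}(u_0)A_0\operatorname{diag}(u_1)A_1\cdots A_{T-1}u_T\le\mathbf 1\big\}, \tag{7}
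$$

*and the maximum is attained. For every maximizer $\lambda$ and every admissible $w$, a feasible flow is optimal if and only if*

$$
M_t=\operatorname{diag}(M_t\mathbf 1)\,\mathcal A_t,\qquad t=0,\dots,T-1. \tag{8}
$$

*Proof.* The constraint in (7) is $h_0\le\mathbf 1$. If it holds, $w$ is admissible and $M$ is feasible, then (5) reads

$$
F_A(M)=\langle\lambda,\rho\rangle+F_{\mathcal A}(M). \tag{9}
$$

Hence $\langle\lambda,\rho\rangle\le p^*$ by (2).

Now take $\lambda$ from Lemma 2 with $G=F_A$. Insert in (6) the flow that follows $P$ from an arbitrary initial marginal $x\ge0$. By (5) with $w=h$,

$$
-x^\top\log h_0\ \ge\ p^*-\langle\lambda,\rho\rangle .
$$

Taking $x=se_i$ with $s\to\infty$ gives $h_0\le\mathbf 1$, and taking $x=0$ gives $\langle\lambda,\rho\rangle\ge p^*$. This proves (7), with attainment.

For any maximizer, (9) becomes $F_A(M)-p^*=F_{\mathcal A}(M)$. The last assertion is therefore the equality case of (2). ∎

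### B. Uniqueness

The observability matrix of the prior is

$$
\mathcal O=\begin{bmatrix}C\\ CA_0^\top\\ \vdots\\ CA_{T-1}^\top\cdots A_0^\top\end{bmatrix}.
$$

The rescaling (4) consists of a diagonal change of coordinates $w_t$ and a factor $u_t$ that acts only at the sensors. A trajectory that vanishes at the sensors is unaffected by this factor.

**Proposition 2.** *Let $w_0=\mathbf 1$ in (4). Starting from $y_0=z_0\in\mathbb R^n$, let $y_{t+1}=A_t^\top y_t$ and $z_{t+1}=\mathcal A_t^\top z_t$. Then $Cz_t=0$ for all $t=0,\dots,T$ if and only if $Cy_t=0$ for all such $t$, that is, if and only if $z_0\in\ker\mathcal O$. In that case $z_t=w_t\odot y_t$ for all $t$.*

*Proof.* Assume that one of the two output sequences vanishes. We prove $z_t=w_t\odot y_t$ by induction, the case $t=0$ being given. If the relation holds at time $t$, then $y_t$ and $z_t$ have the same support, so both vanish at the sensors. Thus $u_t\odot y_t=y_t$, and for $t<T$,

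$$
z_{t+1}=w_{t+1}\odot A_t^\top(u_t\odot y_t)=w_{t+1}\odot y_{t+1}.
$$

This completes the induction and shows that both output sequences vanish. ∎

Part (a) of the next result is [6, Theorem 2], and part (b) is its converse.

**Theorem 2 (The optimal set).** *Under Assumption 1, let $M^*$ be optimal for (3), let $\lambda$ be any maximizer in (7), and let $w$ be admissible. Define $\mathcal A_t$ by (4).*

*(a) Every optimal solution $\tilde M$ has the form*

$$
\tilde M_t=M_t^*+\operatorname{diag}(z_t)\mathcal A_t,\qquad z_{t+1}=\mathcal A_t^\top z_t,\qquad t=0,\dots,T-1, \tag{10}
$$

*with $z_0\in\ker\mathcal O$ and $M_0^*\mathbf 1+z_0\ge0$.*

*(b) For every such $z_0$, formula (10) defines an optimal solution.*

*Proof.* (a) Let $z_t=\tilde\mu_t-\mu_t^*$ be the difference of the marginals. Both flows satisfy (8). Subtracting gives the first equation in (10), and taking column sums gives the second. Both flows match the data, so $Cz_t=0$ for all $t$, and $z_0\in\ker\mathcal O$ by Proposition 2. Finally, $M_0^*\mathbf 1+z_0=\tilde\mu_0\ge0$.

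(b) Put $\tilde\mu_t=\mu_t^*+z_t$. By (8) and (10),

$$
\tilde M_t=\operatorname{diag}(\tilde\mu_t)\mathcal A_t,\qquad \tilde\mu_{t+1}=\mathcal A_t^\top\tilde\mu_t=\tilde M_t^\top\mathbf 1 .
$$

These arrays are nonnegative because $\tilde\mu_0\ge0$, and $C\tilde\mu_t=\rho_t$ by Proposition 2. By Theorem 1, it remains only to check that $\tilde M_t\mathbf 1=\tilde\mu_t$.

Proposition 2 gives $z_T=u_T\odot y_T=y_T$. The prior conserves mass, so $\mathbf 1^\top z_T=\mathbf 1^\top z_0$. Since $M^*$ also conserves mass,

$$
0=\mathbf 1^\top\tilde\mu_0-\mathbf 1^\top\tilde\mu_T=\sum_{t=0}^{T-1}\mathbf 1^\top(\tilde\mu_t-\tilde M_t\mathbf 1).
$$

Each vector $\tilde\mu_t-\tilde M_t\mathbf 1=\tilde\mu_t\odot(\mathbf 1-\mathcal A_t\mathbf 1)$ is nonnegative, so each is zero. ∎

**Corollary 1 (Uniqueness).** *Under Assumption 1, let $M^*$ be optimal. The map $M\mapsto M_0\mathbf 1$ is an affine bijection from the optimal set onto*

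$$
(\mu_0^*+\ker\mathcal O)\cap\mathbb R^n_{\ge0}.
$$

*Thus $M^*$ is the only optimizer if and only if no nonzero $z\in\ker\mathcal O$ satisfies $z_i\ge0$ at every $i$ with $(\mu_0^*)_i=0$. In particular, if $\ker\mathcal O=\{0\}$, then (3) has exactly one optimizer.*

*Proof.* An optimizer exists by Proposition 1, and the bijection is a restatement of Theorem 2. The sign condition on $z$ holds exactly when $\mu_0^*+\varepsilon z\ge0$ for some $\varepsilon>0$. ∎

The last assertion is [6, Corollary 1]. A criterion with a similar sign condition, for the problem of estimating a transition matrix, appears in [7, Proposition 2].

The following examples show that observability is not necessary for uniqueness, and that without Assumption 1 it is not sufficient. In both, $n=5$, $T=1$, and the observed states are absorbing.

**Example 1 (Uniqueness without observability).** States 4 and 5 are observed. States 1 and 2 move to them with probabilities $(\frac12,\frac12)$, and state 3 with probabilities $(\frac23,\frac13)$. Let $\rho_0=(1,1)$ and $\rho_1=(3,2)$. Assumption 1 holds, since each unobserved state can send masses $(\frac23,\frac13)$. The flow that follows the prior from $\mu_0^*=(0,0,3,1,1)$ is feasible and has zero cost. Here $\ker\mathcal O=\operatorname{span}\{e_1-e_2\}$, yet the optimizer is unique by Corollary 1.

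**Example 2 (Failure of regularity).** States 3, 4 and 5 are observed. State 1 moves to 3 or 4, and state 2 moves to 3 or 5, with equal probabilities. Then $\ker\mathcal O=\{0\}$. For $\rho_0=0$ and $\rho_1=(1,0,0)$, the feasible flows send masses $s$ and $1-s$ from states 1 and 2 to state 3, where $s\in[0,1]$. All of them have cost $\log2$.

## IV. The Entropic Proximal Point Method

The algorithm of [6] repeatedly minimizes

$$
G(M)=\mathcal D\big(M_0\,|\operatorname{diag}(\hat\mu)A_0\big)+\sum_{t=1}^{T-1}\mathcal D\big(M_t\,|\operatorname{diag}(\mu_t)A_t\big)
=F_A(M)+\mathcal D(\mu_0\,|\,\hat\mu) \tag{11}
$$

over the feasible flows, and then replaces $\hat\mu$ by the initial marginal of the minimizer. Lemma 1 gives the dual of this step directly.

**Theorem 3.** *Up to the additive constant $\hat\mu^\top\mathbf 1$, the Lagrange dual of the proximal step is*

$$
\max_\lambda\ \langle\lambda,\rho\rangle-\hat\mu^\top\operatorname{diag}(u_0)A_0\operatorname{diag}(u_1)A_1\cdots A_{T-1}u_T .
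$$

*Proof.* Add $\mathcal D(\mu_0\,|\,\hat\mu)$ to (5) with $w=h$, and absorb $-\mu_0^\top\log h_0$ into this divergence. The result is

$$
G(M)+\langle\lambda,\rho-LM\rangle=\langle\lambda,\rho\rangle+\hat\mu^\top(\mathbf 1-h_0)+\mathcal D(\mu_0\,|\,\hat\mu\odot h_0)+F_P(M). \tag{12}
$$

The last two terms are nonnegative. They vanish together exactly for the flow that follows $P$ from $\hat\mu\odot h_0$. ∎

In [6], convergence of the iteration is deduced from a general theorem in [10]. Identity (12) lets us apply the three-point argument of Chen and Teboulle [1] directly.

**Proposition 3.** *Under Assumption 1, let $x^0>0$. For $r\ge1$, let $M^r$ minimize (11) over the feasible flows with $\hat\mu=x^{r-1}$, and put $x^r=M_0^r\mathbf 1$. Then $M^r$ converges to an optimal solution of (3).*

*Proof.* If $x^{r-1}>0$, then $G$ is continuous on $\mathcal K$ with bounded sublevel sets, so $M^r$ exists. By Lemma 2, it minimizes the left side of (12) over $\mathcal K$ for some $\lambda$. Hence $x^r=x^{r-1}\odot h_0>0$, and (12) gives

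$$
G(M)\ge G(M^r)+\mathcal D(\mu_0\,|\,x^r)
$$

for every feasible $M$. Let $M^*$ be any optimizer of (3), which exists by Proposition 1. Taking $M=M^*$ yields

$$
0\le F_A(M^r)-p^*\le\mathcal D(\mu_0^*\,|\,x^{r-1})-\mathcal D(\mu_0^*\,|\,x^r).
$$

Thus $\mathcal D(\mu_0^*\,|\,x^r)$ is nonincreasing, the sequences $x^r$ and $M^r$ are bounded, and $F_A(M^r)\to p^*$. Every cluster point of $M^r$ is therefore optimal.

Now choose $M^*$ to be a cluster point. Then $\mathcal D(\mu_0^*\,|\,x^r)\to0$ along a subsequence, and by monotonicity along the whole sequence. So all cluster points have initial marginal $\mu_0^*$, and they coincide by Corollary 1. ∎

## V. Conclusion

At a dual optimum, the excess cost of a feasible flow is its entropy relative to a rescaled prior. All optimal flows therefore obey the same linear dynamics, and the difference of two of them is a trajectory with zero output. Up to a diagonal change of coordinates, such a trajectory is also a trajectory of the original prior. This proves the structure theorem of [6], and conservation of mass gives its converse. We have not revisited the inner coordinate-ascent solver or the inexact iterations of [6].

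## Appendix: Proof of Proposition 1

Let $N$ be the number of times $t\in\{0,\dots,T\}$ at which the prior chain is in an observed state. Let $\mathcal I$ be the set of initial states from which $N=0$ almost surely.

Write a feasible flow as $M_t=\operatorname{diag}(\mu_t)Q_t$, with $Q_t$ stochastic and $\operatorname{supp}Q_t\subseteq\operatorname{supp}A_t$. Where $(\mu_t)_i=0$, use the $i$-th row of $A_t$. The cost of the flow is

$$
\sum_{t,i}(\mu_t)_i\,\mathcal D\big((Q_t)_{i\cdot}\,|\,(A_t)_{i\cdot}\big).
$$

Set the entries of $\mu_0$ in $\mathcal I$ to zero and propagate with the same $Q_t$. The removed mass never meets a sensor, so the new flow is feasible. No marginal entry increases, so neither does the cost. We may therefore restrict (3) to flows with $\mu_0=0$ on $\mathcal I$.

Take $\lambda_t=-\mathbf 1$ for all $t$. Then $(h_0)_i$ is the expectation of $e^{-N}$ for the prior chain started at $i$. Hence $c=-\log h_0$ is strictly positive outside $\mathcal I$. By (5) with $w=h$ and by (2), every feasible flow satisfies

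$$
c^\top\mu_0\le F_A(M)+\sum_{t=0}^T\mathbf 1^\top\rho_t .
$$

On each sublevel set of the restricted problem, this bounds the total mass, and hence every entry of $M$. These sets are also closed, so the continuous function $F_A$ attains its infimum. ∎
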